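# Recursive Kernel Regression under Missing Data: Pointwise Adaptation to Unknown Smoothness with Constant Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Slama, Slaoui, Le Du and Perret gave the bias, variance and limit law of a recursive kernel regression estimator with missing responses, for twice differentiable functions. We show that the smoothness need not be known, at the cost of a fixed number of extra registers. The data are i.i.d., the propensity is known and bounded away from zero, and third moments are bounded. The design density is positive at the estimation point, and it and the conditional second moments are continuous there.

With an infinite-order kernel, a one-pass estimator that stores nine numbers has mean squared error $O((\log n/n)^{2s/(2s+d)})$ simultaneously for all $s>0$, when the regression function and the design density are $s$-Hölder at the point. This is the optimal adaptive rate even with the whole sample in memory. The estimator can be run on $O(\log n)$ bits, which is also optimal. A second estimator stores fourteen numbers and has this rate for all $s<2$. In the twice differentiable case it keeps the classical bias expansion and asymptotic normality, with no logarithm and with a variance that is never larger. By contrast, in a Gaussian submodel, every rule based on a fixed number of statistics linear in the responses loses a power of $n$ for some $s$.

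**Keywords** regression function estimation, stochastic approximation, missing data, pointwise adaptation, sequential test, memory constraint.

**AMS 2010 subject classifications** 62G08, 62G20, 62L20, 62L12.

## 1. Introduction

A recursive estimator updates a few numbers when an observation arrives and then discards the observation. Slama, Slaoui, Le Du and Perret [15] studied such an estimator of a multivariate regression function with missing responses. Their Theorems 1 and 2 give its bias, variance and asymptotic normality, and lead to a mean squared error of order $n^{-4/(d+4)}$. As in the related works [11, 14, 16], the smoothness is assumed known and the bandwidth is tuned to it.

When the sample can be stored, unknown smoothness is well understood. Lepski's method attains the pointwise rate $(\log n/n)^{2s/(2s+d)}$, and the logarithm cannot be avoided [2, 7, 8, 9]. The method compares about $\log n$ bandwidths, so a direct online implementation stores about $\log n$ sums.

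Existing online procedures also keep a family of estimators. Gu and Lafferty [5] mix recursive smoothers for a global risk, and suggest an online version of [8] as a direction for research. Comte and Marie [3] select among recursive density estimators and update the whole family. Yang and Yao [19] keep several candidate bandwidths for a local linear smoother. Quan and Lin [12] study the memory needed to estimate an entire curve. We know of no earlier estimator that attains the adaptive pointwise rate with a bounded number of registers, even with complete data.

This paper constructs one. Under the assumptions of Section 2, the results are as follows.

- An estimator $\check p_n$ with nine registers attains the best balance of bias and variance, up to Lepski's logarithm (Theorem 1 and Corollary 1).
- An estimator $\widehat p_n$ with fourteen registers has the expansions and the normal limit of [15] in the twice differentiable case, with a variance that is never larger (Theorems 2 and 3). It has the optimal adaptive rate for every $s<2$ (Corollary 2).
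- In a Gaussian submodel, no rule based on the current values of a fixed number of recursions of the type in [15] can adapt (Theorem 4).

The construction rests on one observation. A batch of $n/\log n$ observations already has the accuracy of Lepski's threshold. The $\log n$ bandwidths can therefore be examined one after another, provided that each uses a bounded number of batches on average.

We achieve this with a sequential sign test in the manner of Wald [17], and with deadlines that let the current estimate save its unused batches. The idea of an incumbent that accumulates a budget is due to Assadi and Wang [1], who used it to find the best coin in a stream. Here an unknown number of the comparisons are arbitrarily biased, and the error must have a light tail on an unknown scale. The variance reduction in $\widehat p_n$ is the classical augmentation of inverse probability weights [13, 18].

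### Presentation of the method

Let $(X_i,T_i,\delta_i)$ be independent copies of $(X,T,\delta)\in\mathbb R^d\times\mathbb R\times\{0,1\}$, where $\mathbb P[\delta=1\mid X,T]=\psi(T)$ and $\psi$ is known. We observe $X_i$, $\delta_i$ and $Y_i=\delta_iT_i$. The density of $X$ is $f$, and we estimate $p(x)=\mathbb E[T\mid X=x]$ at a fixed point $x$. Put

$$A=\frac{Y}{\psi(Y)},\qquad D=\frac{\delta}{\psi(Y)}-1,\qquad\text{so that}\qquad \mathbb E[A\mid X]=p(X),\quad \mathbb E[D\mid X]=0 .$$

For a kernel $\mathbf K$, let $\mathbf K_h(u)=h^{-d}\mathbf K((x-u)/h)$ and $R(\mathbf K)=\int\mathbf K^2$. We write $[y]_r$ for the point of $[-r,r]$ nearest to $y$. A ratio with zero denominator is set to $0$.

For $k\ge4$ and $N=2^k$, *epoch* $k$ consists of the observations $N<i\le2N$.

**Calibration.** Let $I_i$ indicate that $X_i$ lies in the ball of volume $N^{-1/2}$ centred at $x$. Summing over the first half of the epoch, compute

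$$\hat f=\frac{2}{\sqrt N}\sum I_i,\qquad \hat G=\frac2{\sqrt N}\sum(1+A_i^2)I_i,\qquad \hat S=\frac{\sqrt{R(\mathbf K)\hat G}}{\hat f},\qquad \hat c=\left[\frac{\sum A_iD_iI_i}{\sum D_i^2I_i}\right]_k .$$

**Scan.** Cut $2k$ consecutive batches of size $B=\lfloor N/(4k)\rfloor$ from the second half of the epoch. *Level* $j\in\{1,\dots,k\}$ has bandwidth and tolerance

$$\ell_j=\max\{16^{-j},k/B\}^{1/d},\qquad v_j=2^{16}\,\hat S\,4^jB^{-1/2}.$$

A *draw* at level $j$ uses the next batch and returns

$$\zeta=\left[\frac{\sum\mathbf K_{\ell_j}(X_i)A_i}{\sum\mathbf K_{\ell_j}(X_i)}\right]_N .$$

Start with the *candidate* $\theta=0$. For $j=1,\dots,k$, set a score to $0$ and proceed as follows.

1. Make a draw at level $j$. It *agrees* if $|\zeta-\theta|\le2v_j$. Add $1$ to the score if it agrees, and subtract $1$ otherwise.
2. If the score is $1$, the candidate *passes*. Go to the next level.
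3. Otherwise, if $2j-1$ batches have been used since the scan began, make one more draw at level $j$ and *replace* $\theta$ by it. Go to the next level.
4. Otherwise, return to step 1.

At most $2j$ batches have been used when level $j$ ends, so the scan always finishes within the epoch.

**The estimators.** Let $\check p_n$ and $c_n$ be the final candidate and the value of $\hat c$ in the last epoch completed by time $n$. Both are $0$ before any epoch is completed. For stepsizes $(\beta_n)$ and bandwidths $(h_n)$, set $m_0=f_0=0$ and

$$m_n=(1-\beta_n)m_{n-1}+\beta_n(A_n-c_{n-1}D_n)\mathbf K_{h_n}(X_n),\qquad f_n=(1-\beta_n)f_{n-1}+\beta_n\mathbf K_{h_n}(X_n).$$

With $c_n\equiv0$, the ratio $p_n=m_n/f_n$ would be the estimator of [15]. We define

$$\widehat p_n=\check p_n+[\,p_n-\check p_n\,]_{r_n},\qquad r_n=\tau_n\log^2n,\qquad \tau_n=h_n^2+\sqrt{\beta_nh_n^{-d}}. \tag{1}$$

The estimator $\check p_n$ stores nine numbers: $n$, two calibration sums, two batch sums, the candidate, the level, the score and the last output. The number of batches used is a function of $n$. The estimator $\widehat p_n$ also stores the two sums in $\hat c$, together with $c_n$, $m_n$ and $f_n$. Each observation is processed in a bounded number of operations.

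## 2. Notations and assumptions

We fix a version of the conditional law of $T$ given $X=u$ and write $\|Z\|_e=(\mathbb E|Z|^e)^{1/e}$. We also set

$$q(u)=(p(u)-p(x))f(u),\qquad G(u)=f(u)\,\mathbb E[1+A^2\mid X=u],\qquad b(h)=\sup_{0<h'\le h}\left|\int\mathbf K_{h'}\,q\right| .$$

Thus $b(h)/f(x)$ is the usual measure of smoothing bias. The letters $C$ and $c$ denote positive constants that may change from line to line.

**Definition 1** ([4]). A positive sequence $(u_n)$ belongs to $\mathcal{GS}(\gamma)$ if $n(1-u_{n-1}/u_n)\to\gamma$.

**Assumptions.**

$(A_1)$ $\mathbf K$ is bounded, $\int(1+|u|^2)|\mathbf K(u)|du<\infty$, $\int\mathbf K=1$ and $\int u\mathbf K(u)du=0$.

$(A_2)$ There are constants $\psi_0,\Lambda>0$ and a function $\omega$ with $\omega(0+)=0$ such that $\psi\ge\psi_0$, $f(x)\ge1/\Lambda$ and, for all $u$,

$$f(u)\,\mathbb E[1+|T|^3\mid X=u]\le\Lambda,\qquad |f(u)-f(x)|+|G(u)-G(x)|\le\omega(|u-x|).$$

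$(A_3)$ $\beta_n\in(0,1]$, $(\beta_n)\in\mathcal{GS}(-\beta)$ with $\beta\in(\frac12,1]$, and $(h_n)\in\mathcal{GS}(-a)$ with $0<a<\beta/d$. The limit $\xi=\lim(n\beta_n)^{-1}$ exists and satisfies $\xi\min\{2a,(\beta-ad)/2\}<1$.

$(A_4)$ For some vector $g$ and matrix $H$, $q(x+u)=g^\top u+\frac12u^\top Hu+o(|u|^2)$ as $u\to0$. The functions $\mathbb E[AD\mid X=\cdot]$ and $\mathbb E[D^2\mid X=\cdot]$ are continuous at $x$. Either $\mathbb E[D^2\mid X=x]>0$ or $\psi\equiv1$.

For constant $\psi>0$, these conditions follow from those of [15], together with $f(x)>0$, $\beta_n\le1$ and $ad<\beta$. Assumptions $(A_3)$ and $(A_4)$ play no part in the results on $\check p_n$.

**Definition 2.** Fix $\psi_0$, $\Lambda$ and $\omega$. The class $\mathcal P(s,L)$ consists of the laws that satisfy $(A_2)$ and for which some polynomial $P$ of degree less than $s$ satisfies $|q(x+u)-P(u)|\le L|u|^s$ for all $u$.

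Under $(A_2)$ the function $q$ is bounded. The last condition therefore holds for some $L$ whenever $p$ and $f$ are $s$-Hölder at $x$.

Put $\pi_{ni}=\prod_{l=i+1}^n(1-\beta_l)$. The following result is from [10], and is restated as Lemma 1 in [15].

**Lemma 1.** *Let $(\beta_n)$ be as in $(A_3)$, let $(u_n)\in\mathcal{GS}(-t)$, and let $e>0$ satisfy $e>t\xi$. Then*

$$\sum_{i\le n}\pi_{ni}^e\,\beta_iu_i\sim\frac{u_n}{e-t\xi}.$$

*If $u_i$ is replaced in the sum by a sequence that is $o(u_i)$, the sum is $o(u_n)$.*

## 3. Main results

### 3.1. Error of the scan

The first proposition uses only the rules of the scan. It assumes nothing about the accuracy of the levels below $j^*$, and $j^*$ is not known to the algorithm.

**Proposition 1.** *Let $v_j=4^jv_0$ be deterministic with $v_k\ge2N$. Let $|\mu|\le N$ and $1\le j^*\le k$. Suppose that all draws lie in $[-N,N]$ and that, given the past, each draw at a level $j\ge j^*$ satisfies $|\zeta-\mu|\le v_j$ with probability at least $1-\varepsilon$, where $\varepsilon=2^{-20}$. Then the final candidate satisfies*

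$$\|\theta-\mu\|_3\le Cv_{j^*},$$

*where $C$ is an absolute constant.*

*Proof.* Put $\eta=4\sqrt\varepsilon=2^{-8}$. Only levels $j\ge j^*$ are considered, and the probabilities in Steps 1–3 are conditional on the past.

Call a candidate *good* at level $j$ if $|\theta-\mu|\le v_j$, and *bad* if $|\theta-\mu|>3v_j$. A draw disagrees with a good candidate with probability at most $\varepsilon$. It agrees with a bad candidate with probability at most $\varepsilon$. A candidate that is not bad at level $j$ is good at every later level.

*Step 1: a bad candidate passes a level with probability at most $\eta$.* The score is a random walk that moves up with probability at most $\varepsilon$. It ever reaches $1$ with probability at most $\varepsilon/(1-\varepsilon)\le\eta$.

*Step 2: a candidate that is good at the start of level $l$ is replaced at level $l+t$ with probability at most $\eta^{t+1}$.* At most $2(l-1)$ batches were used before level $l$. Replacement at level $l+t$ therefore requires at least $2t+1$ comparisons with this candidate from level $l$ onwards.

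During these comparisons, the number of agreements minus the number of disagreements never exceeds $t$. Indeed, each passed level contributes exactly $1$, and an unfinished level contributes at most $0$. Hence at least $(t+1)/2$ of the first $2t+1$ comparisons are disagreements. A union bound over their positions gives the probability at most $2^{2t+1}\varepsilon^{(t+1)/2}\le\eta^{t+1}$.

*Step 3: any candidate held at the start of level $l$ is replaced at level $l+t$ with probability at most $\eta^t$.* Let $u\ge0$ be the number of levels, from $l$ onwards, at which it is bad. If $t\le u$, it must pass $t$ such levels, and Step 1 applies. If $t>u$, it must pass all $u$ of them, and it is good at level $l+u+1$. Steps 1 and 2 then give $\eta^u\eta^{t-u}$.

*Step 4: a replacement occurs at level $j^*+t$ with probability at most $(3\eta)^t$.* A candidate installed at level $l-1\ge j^*$ is good at level $l$, except with probability $\varepsilon$. By Steps 2 and 3, it is replaced at level $l+t$ with probability at most $\eta^{t+1}+\varepsilon\eta^t\le2\eta^{t+1}$.

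It follows that the first $e+1$ replacements from level $j^*$ onwards occur at given levels $j^*+t_0<\dots<j^*+t_e=j^*+t$ with probability at most

$$\eta^{t_0}\prod_{i=1}^e2\eta^{t_i-t_{i-1}}=2^e\eta^t .$$

Summing over the subsets $\{t_0,\dots,t_{e-1}\}$ of $\{0,\dots,t-1\}$ gives $(3\eta)^t$.

*Step 5: the final error.* Suppose that the final candidate satisfies $|\theta-\mu|>3v_{j^*+t}$. Since $|\theta-\mu|\le2N\le v_k$, this forces $j^*+t<k$. The candidate is bad at all levels $j^*,\dots,j^*+t$. It was either held at the start of level $j^*$, or installed at some level $j^*+u$. Steps 1 and 4 give

$$\mathbb P\big[|\theta-\mu|>3v_{j^*+t}\big]\le\eta^{t+1}+\sum_{u=0}^t(3\eta)^u\eta^{t-u}+\sum_{u>t}(3\eta)^u\le2(3\eta)^t .$$

Therefore

$$\mathbb E|\theta-\mu|^3\le27v_{j^*}^3\Big(1+2\sum_{t\ge0}64^{t+1}(3\eta)^t\Big).$$

The series converges because $64\cdot3\eta=3/4$. □

### 3.2. Risk of $\check p_n$

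**Theorem 1.** *Let $(A_1)$ and $(A_2)$ hold. There are constants $C$, $h_*$ and $n_*$, depending only on $d$, $\mathbf K$, $\psi_0$, $\Lambda$ and $\omega$, such that for $n\ge n_*$,*

$$\|\check p_n-p(x)\|_3\le C\inf\left\{b(h)+\sqrt{\frac{\log n}{nh^d}}\ :\ \Big(\frac{\log^3n}{n}\Big)^{1/d}\le h\le h_*\right\}. \tag{2}$$

*Proof.* The last completed epoch has $2N\le n<4N$, so $B\asymp n/\log n$. We take $n$ large throughout. By $(A_2)$, the functions $f$, $G$ and $q$ and the number $p(x)$ are bounded, and $G(x)\ge f(x)\ge1/\Lambda$. Put $S=\sqrt{R(\mathbf K)G(x)}/f(x)$, which is bounded above and away from zero.

*Calibration.* Let $E$ be the event that $|\hat f/f(x)-1|\le1/4$ and $\hat G\ge G(x)/2$. The means of $\hat f$ and $\hat G$ tend to $f(x)$ and $G(x)$. By the third moment bound, truncating $1+A_i^2$ at a large constant lowers the mean of $\hat G$ by at most $G(x)/10$. Bernstein's inequality, applied to $\hat f$ and to the truncated sum, gives

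$$\mathbb P[E^c]\le Ce^{-c\sqrt N}.$$

On $E$ we have $\hat S\ge S/2$. Jensen's inequality gives

$$\hat G^{3/2}\le\hat f^{1/2}\,\frac2{\sqrt N}\sum(1+A_i^2)^{3/2}I_i ,$$

and hence $\mathbb E[\hat S^3\mathbb 1_E]\le C$.

*One draw.* By $(A_2)$, we can choose $h_*\le1$ so that, for all $\ell\le h_*$,

$$\mathbb E\,\mathbf K_\ell(X)\ge\tfrac34f(x),\qquad \mathbb E\big[\mathbf K_\ell(X)^2(A-p(x))^2\big]\le5R(\mathbf K)G(x)\ell^{-d}.$$

The second bound uses $(A-p(x))^2\le2A^2+2p(x)^2$ and $p(x)^2f(x)\le G(x)$.

Fix $h$ in the range of (2), and consider a level with $\ell_j\le h$. Before truncation to $[-N,N]$,

$$\zeta-p(x)=\frac{B^{-1}\sum\mathbf K_{\ell_j}(X_i)(A_i-p(x))}{B^{-1}\sum\mathbf K_{\ell_j}(X_i)} .$$

The denominator has variance at most $C/(B\ell_j^d)\le C/k$. It is therefore at least $f(x)/2$, except with probability $2^{-22}$. The mean of the numerator is at most $b(h)$ in absolute value. Apply Chebyshev's inequality to the numerator, at $2^{11}$ standard deviations. With probability at least $1-2^{-21}$,

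$$|\zeta-p(x)|\le\frac{2b(h)}{f(x)}+\frac{2^{12}\sqrt5\,S}{(B\ell_j^d)^{1/2}} . \tag{3}$$

Truncation can only reduce this error, because $|p(x)|\le N$.

*The scan.* Condition on the first half of the epoch, and suppose that $E$ holds. Let $j^*$ be the first $j\ge1$ such that

$$16^{-j}\le h^d\qquad\text{and}\qquad v_j\ge4b(h)/f(x).$$

Since $v_k\ge cN^{3/2}$, we have $v_k\ge2N$ and $j^*\le k$. Since $k/B\le h^d$, we have $\ell_j\le h$ for all $j\ge j^*$.

At these levels, the first term in (3) is at most $v_j/2$. The second is at most $\sqrt5\,v_j/8$, because $\ell_j^d\ge16^{-j}$ and $\hat S\ge S/2$. Their sum is less than $0.8\,v_j$. Each draw uses a fresh batch, so Proposition 1 applies with $\mu=p(x)$.

By the minimality of $j^*$,

$$v_{j^*}\le C\big(b(h)+\hat S\,(Bh^d)^{-1/2}\big).$$

We now take third moments and use $\mathbb E[\hat S^3\mathbb 1_E]\le C$. On $E^c$ the error is at most $2N$, and the resulting contribution is negligible. □

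**Corollary 1.** *Let $(A_1)$ hold and let $s,L>0$. Suppose that $\int|u|^s|\mathbf K(u)|du<\infty$ and that the moments of $\mathbf K$ of every degree in $[1,s)$ vanish. Then*

$$\sup_{\mathcal P(s,L)}\mathbb E\big(\check p_n-p(x)\big)^2=O\Big(\big(\tfrac{\log n}{n}\big)^{\frac{2s}{2s+d}}\Big). \tag{4}$$

*This covers all $s\le2$ for every kernel in $(A_1)$. It covers all $s>0$ at once if $\mathbf K$ is a Schwartz function whose Fourier transform equals $1$ near the origin.*

*Proof.* The polynomial in Definition 2 has $P(0)=q(x)=0$. Hence $b(h)\le Lh^s\int|u|^s|\mathbf K(u)|du$. Take $h=(\log n/n)^{1/(2s+d)}$ in (2). □

### 3.3. Bias and variance of $\widehat p_n$

Let $c^*=\mathbb E[AD\mid X=x]/\mathbb E[D^2\mid X=x]$, which minimizes $Var[A-cD\mid X=x]$ over $c$. The minimum is

$$\sigma^2(x)=\mathbb E\Big[\frac{T^2}{\psi(T)}\,\Big|\,X=x\Big]-p^2(x)-\frac{\mathbb E[T(\psi(T)^{-1}-1)\mid X=x]^2}{\mathbb E[\psi(T)^{-1}-1\mid X=x]} . \tag{5}$$

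Define

$$M(x)=\frac{\int u^\top Hu\,\mathbf K(u)du}{2(1-2a\xi)f(x)}\quad\text{if }a\le\frac\beta{d+4},\qquad \Sigma(x)=\frac{R(\mathbf K)\,\sigma^2(x)}{(2-(\beta-ad)\xi)f(x)}\quad\text{if }a\ge\frac\beta{d+4}.$$

Each of these is set to $0$ outside its stated range of $a$.

**Theorem 2.** *Let $(A_1)$–$(A_4)$ hold, and let $\tau_n$ be as in (1). Then*

$$\mathbb E[\widehat p_n]-p(x)=M(x)h_n^2+o(\tau_n),\qquad Var[\widehat p_n]=\Sigma(x)\frac{\beta_n}{h_n^d}+o(\tau_n^2). \tag{6}$$

The bias constant is that of [15, Theorem 1]. The calculations in [15] take the propensity out of expectations, so we compare variances for constant $\psi$. The factor $\psi^{-1}\mathbb E[T^2\mid X=x]-p^2(x)$ obtained there exceeds our $\sigma^2(x)=\psi^{-1}Var[T\mid X=x]$ by $(\psi^{-1}-1)p^2(x)$. For general $\psi$, the last term of (5) is the gain over plain weighting. The expansions (6) concern the moments of the estimator itself, rather than those of a linearization.

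*Proof.* Put

$$W_i=\frac{(A_i-c_{i-1}D_i-p(x))\,\mathbf K_{h_i}(X_i)}{f(x)},\qquad V_n=\frac{m_n-p(x)f_n}{f(x)}=\sum_{i\le n}\pi_{ni}\beta_iW_i .$$

We prove (6) for $V_n$ in place of $\widehat p_n-p(x)$, and then show that

$$\|\widehat p_n-p(x)-V_n\|_2=o(\tau_n). \tag{7}$$

Note that $(\tau_n)\in\mathcal{GS}(-t)$ with $t=\min\{2a,(\beta-ad)/2\}$, and that $t\xi<1$.

*The coefficient $c_n$.* If $\psi\equiv1$, then $c_n=c^*=0$. Otherwise, multiply the two sums in $\hat c$ by $2/\sqrt N$. Their means tend to $f(x)\mathbb E[AD\mid X=x]$ and $f(x)\mathbb E[D^2\mid X=x]>0$. Their variances are $O(N^{-1/2})$, since $D$ is bounded. Hence $\mathbb P[|\hat c-c^*|>\epsilon]=O(N^{-1/2})$ for each $\epsilon>0$. As $|\hat c|\le k$, we obtain $\|c_n-c^*\|_3\to0$.

*Moments of $V_n$.* Let $\mathcal F_i$ be generated by the first $i$ observations. Since $q$ is bounded, $(A_4)$ gives $|q(x+u)-g^\top u|\le L|u|^2$ for some $L$ and all $u$. Because $\mathbb E[D\mid X]=0$, the conditional mean of $W_i$ is deterministic. By dominated convergence,

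$$\mathbb E[W_i\mid\mathcal F_{i-1}]=\frac1{f(x)}\int\mathbf K(u)q(x-h_iu)du=\frac{h_i^2}{2f(x)}\int u^\top Hu\,\mathbf K(u)du+o(h_i^2).$$

The quantity $h_i^d\,\mathbb E[W_i^2\mid\mathcal F_{i-1}]$ is a quadratic polynomial in $c_{i-1}$. By dominated convergence again, its coefficients converge to those of $R(\mathbf K)Var[A-cD\mid X=x]/f(x)$. Therefore

$$h_i^d\,Var[W_i\mid\mathcal F_{i-1}]\to\frac{R(\mathbf K)\sigma^2(x)}{f(x)}\quad\text{in }L^{3/2},\qquad \mathbb E|W_i|^3\le Ch_i^{-2d}.$$

The variables $\Delta_{ni}=\pi_{ni}\beta_i(W_i-\mathbb EW_i)$ are martingale differences. We have $h_i^2=o(\tau_i)$ if $a>\beta/(d+4)$, and $\beta_ih_i^{-d}=o(\tau_i^2)$ if $a<\beta/(d+4)$. In all cases $\beta_i^2h_i^{-2d}=o(\tau_i^3)$. Lemma 1 with $e=1,2,3$ now gives

$$\mathbb EV_n=M(x)h_n^2+o(\tau_n), \tag{8}$$

$$\Big\|\sum_i\mathbb E[\Delta_{ni}^2\mid\mathcal F_{i-1}]-\Sigma(x)\beta_nh_n^{-d}\Big\|_{3/2}=o(\tau_n^2),\qquad \sum_i\mathbb E|\Delta_{ni}|^3=o(\tau_n^3). \tag{9}$$

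These imply the expansions for $V_n$. Rosenthal's inequality [6, Theorem 2.12] also gives $\|V_n\|_3\le C\tau_n$.

*The denominator.* For some $\kappa>0$ we have $\max_{i\le n}\pi_{ni}\beta_ih_i^{-d}\le Cn^{-\kappa}$. For $i\ge\sqrt n$ this follows from $ad<\beta$. For $i<\sqrt n$ it follows from $\beta_l\ge c/l$, which makes $\pi_{ni}$ polynomially small.

The weights $\pi_{ni}\beta_i$ have sum at most $1$, and this sum tends to $1$. Thus $\mathbb Ef_n\to f(x)$, while the summands and the variance of $f_n$ are $O(n^{-\kappa})$. Fix $\epsilon\in(0,\frac12)$. By Bernstein's inequality, the event $E_n=\{|f_n/f(x)-1|\le\epsilon\}$ satisfies $\mathbb P[E_n^c]\le Ce^{-cn^\kappa}$.

*Proof of (7).* We always have $|\widehat p_n|\le n+r_n$. Together with the bound on $\|V_n\|_3$, this makes the contribution of $E_n^c$ negligible.

On $E_n$ we have $p_n-p(x)=V_nf(x)/f_n$, and so

$$|p_n-p(x)-V_n|\le2\epsilon|V_n| .$$

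Moreover, by (1),

$$|\widehat p_n-p_n|^2=(|p_n-\check p_n|-r_n)_+^2\le|p_n-\check p_n|^3/r_n .$$

Here $b(h)\le Ch^2$ and $\tau_n\ge\beta_n^{2/(d+4)}\ge cn^{-2/(d+4)}$. Theorem 1 therefore gives $\|\check p_n-p(x)\|_3\le C\tau_n\sqrt{\log n}$. Consequently

$$\mathbb E\big[|\widehat p_n-p_n|^2\mathbb 1_{E_n}\big]\le\frac{C\tau_n^3\log^{3/2}n}{\tau_n\log^2n}=o(\tau_n^2).$$

Letting $\epsilon\to0$ proves (7). □

### 3.4. Asymptotic normality of $\widehat p_n$

**Theorem 3.** *Let $(A_1)$–$(A_4)$ hold, and suppose that $\beta_n^{-1}h_n^{d+4}\to\lambda\in[0,\infty)$. Then*

$$\sqrt{\beta_n^{-1}h_n^d}\,\big(\widehat p_n-p(x)\big)\xrightarrow{\ \mathcal D\ }\mathcal N\big(\sqrt\lambda\,M(x),\ \Sigma(x)\big).$$

*Proof.* In this case $\tau_n\asymp(\beta_nh_n^{-d})^{1/2}$. The two statements in (9) are the variance condition and Lyapunov's condition of the martingale central limit theorem [6, Corollary 3.1]. Combine that theorem with (7) and (8). □

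### 3.5. Mean squared error of $\widehat p_n$ under unknown smoothness

**Corollary 2.** *Let $(A_1)$ hold, and take $\beta_n=1/n$ and $h_n=h_0n^{-1/(d+4)}$ with $h_0>0$.*

1. *Under $(A_2)$ and $(A_4)$,*
$$n^{4/(d+4)}\,\mathbb E(\widehat p_n-p(x))^2\to M(x)^2h_0^4+\Sigma(x)h_0^{-d}.$$
2. *For every $s\in(0,2)$ and $L>0$, the bound (4) holds for $\widehat p_n$.*

*Proof.* The first claim follows from Theorem 2. For the second, use Corollary 1 and the bound $|\widehat p_n-\check p_n|\le r_n=O(n^{-2/(d+4)}\log^2n)$. □

## 4. Limits of bandwidth selection

The lower bounds use the following submodel. The propensity is a positive constant, $X$ is uniform on the unit ball centred at $x$, and $T-p(X)$ is standard normal and independent of $X$. Let $\mathcal G(s,L)$ consist of these laws with

$$|p|\le1,\qquad |p(x+u)-p(x)|\le L|u|^s\quad\text{for all }u.$$

This class lies in a class $\mathcal P(s,L')$, for suitable $\psi_0$, $\Lambda$ and $\omega$. For an estimator $\widetilde p_n$, write

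$$\mathcal R_n(s)=\sup_{\mathcal G(s,L)}\mathbb E(\widetilde p_n-p(x))^2 .$$

Fix a smooth function $\phi:\mathbb R^d\to[0,1]$ that equals $1$ for $|u|\le\frac12$ and $0$ for $|u|\ge1$.

### 4.1. Optimality of the rate and of the memory

Part 1 below is the bound of Lepski [7] and Brown and Low [2]. We include its short proof for the present model.

**Proposition 2.** *Let $s,L>0$.*

1. *Suppose that $\mathbb E\widetilde p_n^{\,2}=O(n^{-\alpha})$ when $p\equiv0$, for some $\alpha>2s/(2s+d)$. Then $\mathcal R_n(s)\ge c(\log n/n)^{2s/(2s+d)}$ for large $n$.*
2. *If $\widetilde p_n$ is a function of a state of $b_n$ bits, then $\mathcal R_n(s)\ge4^{-b_n-1}$. Any polynomial rate therefore requires $b_n\ge c\log n$ for large $n$.*
3. *Theorem 1 and Corollary 1 hold for a version of $\check p_n$ that keeps $O(\log n)$ bits between observations.*

*Proof.* 1. Take $h=(\log n/n)^{1/(2s+d)}$ and $p=\eta h^s\phi((\cdot-x)/h)$. For small $\eta$, this law is in $\mathcal G(s,L)$. Its likelihood ratio with respect to $p\equiv0$ has second moment $(\mathbb Ee^{\delta p(X)^2})^n\le n^{C\eta^2}$. By the Cauchy–Schwarz inequality, $|\mathbb E_p\widetilde p_n|\le Cn^{(C\eta^2-\alpha)/2}$, which is $o(h^s)$ for small $\eta$. Since $p(x)=\eta h^s$, the squared bias gives the bound.

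2. The estimator takes at most $2^{b_n}$ values. Some point of $[0,1]$ is at distance at least $2^{-b_n-1}$ from all of them. Take $p$ equal to this constant.

3. Truncate each summand in $\hat G$ and in the batch sums to $[-N^2,N^2]$. Round these summands, and each draw, to multiples of $N^{-2}$. All nine registers then fit in $O(\log N)$ bits.

The calibration bounds still hold, since their proof truncates at a constant level. Because $\mathbb E|\mathbf K_\ell(X)A|\le C$, truncation alters a draw with probability $O(1/N)$. On the event used for (3), rounding moves the draw by $O(1/N)=o(v_j)$. The proof of Theorem 1 gave error at most $0.8\,v_j$ with failure probability $2^{-21}$. Proposition 1 requires only $v_j$ and $2^{-20}$, so both changes are absorbed. □

### 4.2. A fixed number of linear recursions cannot adapt

Let $\mathcal D_n=(X_l,\delta_l)_{l\le n}$. Call $\widetilde p_n$ a *$J$-linear rule* if it is a measurable function of $\mathcal D_n$ and of $J$ statistics that are linear in $Y_1,\dots,Y_n$. The coefficients of these statistics may depend on $\mathcal D_n$ in any measurable way.

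The estimator of [15], with deterministic tuning, is a $1$-linear rule. Any rule that selects or combines the current values of $J$ such estimators is $J$-linear.

**Theorem 4.** *Fix $J\ge1$, $L>0$ and $s_0>s_1>\dots>s_J>0$. There is $\kappa>0$ such that, for all large $n$, every $J$-linear rule satisfies*

$$\max_{0\le i\le J}\ n^{\frac{2s_i}{2s_i+d}}\,\mathcal R_n(s_i)\ge n^{\kappa}.$$

*Proof.* Choose exponents

$$0<a_0<\frac1{2s_0+d}<a_1<\frac1{2s_1+d}<\dots<a_J<\frac1{2s_J+d}<a_{J+1}.$$

Put $\rho_j=n^{-a_j}$, $\phi_j=\phi((\cdot-x)/\rho_j)$ and

$$\lambda_i=\min\{\rho_i^{s_i},\,(n\rho_{i+1}^d)^{-1/2}\}.$$

The interlacing gives $\lambda_i\ge n^{\kappa-s_i/(2s_i+d)}$ for some $\kappa>0$ and all $i\le J$.

Let prior $i$ be the law of $p=\eta\lambda_i\sum_{j\le i}t_j\phi_j$, where $t$ is uniform on $[-1,1]^{i+1}$. Such a function is constant on the ball of radius $\rho_i/2$ about $x$, and it is bounded by $\eta(J+1)\rho_i^{s_i}$. For a small fixed $\eta$, prior $i$ is therefore supported in $\mathcal G(s_i,L)$.

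Condition on $\mathcal D_n$, and retain only the coordinates with $\delta_l=1$. Let $\Pi$ be the orthogonal projection onto the span of the $J$ coefficient vectors. The rule is a function of $\Pi Y$, which is Gaussian with mean $\Pi(p(X_l))_l$ and covariance $\Pi$. Put $\Phi_j=(\phi_j(X_l))_l$. By Markov's inequality, the event

$$F=\{|\Phi_j|^2\le Cn\rho_j^d\ \text{ for all }j\le J\}$$

has probability at least $\frac12$ for a suitable $C$.

The $J+1$ vectors $\Pi\Phi_j$ lie in a space of dimension at most $J$. Hence $\sum_jz_j\Pi\Phi_j=0$ for some $z\ne0$. Normalize $z$ so that $\max_i|z_0+\dots+z_i|=1$, and let $i$ attain this maximum. Then all $|z_j|\le2$, and on $F$,

$$\Big|\Pi\sum_{j\le i}z_j\Phi_j\Big|=\Big|\Pi\sum_{j>i}z_j\Phi_j\Big|\le C(n\rho_{i+1}^d)^{1/2}\le\frac C{\lambda_i}. \tag{10}$$

Under prior $i$, pair $t$ with $t'=t+(z_0,\dots,z_i)/(4(J+1))$. For a set of $t$ of prior probability at least $\frac34$, both points lie in the cube. The two corresponding values of $p(x)$ differ by $\eta\lambda_i/(4(J+1))$. By (10), the two Gaussian means are a bounded distance apart, so the overlap of the two laws is bounded away from zero.

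Le Cam's two-point bound shows that the two conditional risks have sum at least $c\lambda_i^2$. Integrating over $t$, the conditional Bayes risk under prior $i$ is at least $c\lambda_i^2$.

Thus, for every design in $F$, this last bound holds for at least one index $i$. Some fixed $i$ satisfies it with probability at least $1/(2(J+1))$. For that index, $\mathcal R_n(s_i)\ge c\lambda_i^2$, and the theorem follows. □

The scan is not subject to Theorem 4, because its bandwidth at each time depends on the responses already seen.

## 5. Conclusion

Under $(A_1)$ and $(A_2)$, pointwise adaptation at the optimal rate needs only a fixed number of registers and the minimal order $\log n$ of bits. The estimator $\widehat p_n$ extends the main results of [15]. In the twice differentiable case it keeps the bias and the asymptotic normality, with a variance that is never larger. For every smoothness below two it remains rate-optimal. Theorem 4 shows that this cannot be achieved by running a fixed number of the original recursions and combining their current values.

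The propensity is assumed known throughout. The numerical constants of the scan were chosen to keep the proofs short; they are large, and we make no claim about performance in small samples. We do not know whether the sharp adaptive constant of Lepski and Spokoiny [9] can be attained with $O(\log n)$ bits.
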